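# Stable Error Bounds, Constant Rank, and Uniform Superlinear Convergence for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study complementarity problems whose mapping $F$ is monotone and Lipschitz continuous, with a Lipschitz continuous Jacobian. We prove that the local error bound holds with one constant for all the mappings $F+b$ if and only if each principal submatrix of the Jacobian has a bounded pseudo-inverse on the corresponding face of the orthant. On compact convex sets this is a constant rank condition. Under this condition we analyze a regularized Newton method that solves at most two linear complementarity problems per iteration. Near a solution, it reaches residual $\epsilon$ in $O(n\log\log(1/\epsilon))$ iterations. With the Lipschitz constants scaled to one, the radius of convergence is inverse polynomial in $n$ and the error bound constant. Neither estimate depends on $b$ or on the size of the region where the error bound holds, and solutions need not be isolated or strictly complementary. Given a bound on the norm of a solution, a global version needs a polynomial multiple of $(\log\log(1/\epsilon))^2$ subproblems.

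**Keywords:** Error bound, constant rank, monotone complementarity problem, Newton method, superlinear convergence, iteration complexity.

## 1 Introduction

Given $F:\Re^n_+\to\Re^n$, the complementarity problem CP($F$) asks for an $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

We write $X^*(F)$ for its solution set and $\mathrm{res}(F,x)=\|\min\{x,F(x)\}\|$ for its natural residual. When $F$ is affine, (1) is a linear complementarity problem (LCP). Throughout, $F$ is monotone and continuously differentiable on $\Re^n_+$. We fix an open convex set $U$, put $\Omega=U\cap\Re^n_+$, and assume that on $\Omega$ the Jacobian $F'$ has norm at most $L$ and is Lipschitz continuous with constant $\lambda$, where $L,\lambda>0$.

The local error bound holds at $\bar x\in X^*(F)$ with constant $\kappa$ if, for some $\delta>0$,

$$\mathrm{dist}(x,X^*(F))\le\kappa\,\mathrm{res}(F,x)\quad\text{whenever }x\ge0,\ \|x-\bar x\|\le\delta. \tag{2}$$

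Tseng [20] used a bound of this kind, together with strict complementarity, to prove superlinear convergence of continuation methods at nonisolated solutions. Such bounds have since become a standard hypothesis. Dan, Yamashita and Fukushima [2] dispensed with strict complementarity. Fischer [5] and Facchinei, Fischer and Herrich [3] treated generalized and nonsmooth equations. Lee and Wright [11] recently analyzed regularized Newton methods under Hölderian bounds and very weak smoothness. We address two questions that this work leaves.

The first is which mappings have an error bound. Affine mappings do [16], as do composite mappings $A^TG(Ax)+b$ with $G$ strongly monotone and Lipschitz continuous; see [4, 20], and [9] for further sufficient conditions. Sun and Zhao [18] and Monteiro and Zhou [14] had obtained superlinear convergence by assuming instead that certain ranks, ranges or null spaces derived from $F'$ are constant. Tseng asked how their assumptions relate to the error bound.

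The second is when the fast convergence begins. The analyses above guarantee their rates only where the error bound holds, and this region can be arbitrarily small while $\kappa$, $L$ and $\lambda$ stay fixed. For example, if $n=1$ and $F\equiv b>0$, then (2) forces $\delta\le\kappa b$. Those analyses therefore give no iteration bound that is uniform in the constant term of $F$. Global bounds for general monotone mappings, such as those in [12], are powers of $1/\epsilon$.

One condition answers both questions. For an index set $I$, let $\Omega_I=\{x\in\Omega: x_i=0\ \forall i\notin I\}$. The condition is

$$\|(F'(x)_{II})^\dagger\|\le\kappa\qquad\text{for all }I\text{ and all }x\in\Omega_I, \tag{3}$$

where $\dagger$ denotes the pseudo-inverse. Singular values are continuous and $\Omega_I$ is connected, so (3) implies that *$F'(x)_{II}$ has constant rank on $\Omega_I$ for each $I$*. Conversely, this rank condition makes the pseudo-inverses continuous. It thus gives (3) for some $\kappa$ once $U$ is shrunk to any bounded open convex set whose closure lies in $U$.

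We prove three results. The last two are stated for $L=\lambda=1\le\kappa$, which can be arranged by scaling.

- Condition (3) is necessary and, up to a change of constant, sufficient for the error bound to be *stable*: (2) holds with a common constant at every solution in $\Omega$ of every problem CP($F+b$) (Prop. 1).
- Under (3) on the unit ball about a solution, a regularized Newton method started within $(2n\kappa)^{-C}$ of that solution converges R-superlinearly. At most $Cn\log\log(4/\epsilon)$ of its iterates have residual above $\epsilon$, where $C$ is an absolute constant (Prop. 2).
- If a solution of norm at most $R\ge1$ exists and (3) holds on the ball of radius $2R$ about the origin, no starting point is needed. Residual $\epsilon$ is reached with $\mathrm{poly}(n,\kappa,R)(\log\log(4/\epsilon))^2$ subproblems (Prop. 3).

Prop. 1 identifies the exact rank condition behind the stable error bound; we do not compare it clause by clause with the hypotheses of [14, 18]. In Props. 2 and 3 the subproblems are LCPs, solved exactly.

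To our knowledge, Props. 2 and 3 are the first doubly logarithmic bounds, independent of $\delta$ and polynomial in $n$, to be derived from an error bound for nonlinear monotone problems. They are nonlinear relatives of the bounds of Tardos [19], Vavasis and Ye [21], and Monteiro and Tsuchiya [13] for linear programming, from which we take the idea that only a few scales can obstruct progress. The new difficulty is that the null spaces in (3) move with $x$. The iterates may have to travel along them in steps whose linearization error is far larger than the residual being removed. We control this error by an estimate in the spirit of self-concordance [15], using an interior-point scaling like that in [20, Lemma 1]. The interior points appear only in the analysis.

Sec. 2 presents the method. Sec. 3 characterizes the stable error bound, and Sec. 4 proves the iteration bounds. Sec. 5 lists what remains open.

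Norms are Euclidean, logarithms have base 2, and $e$ is the vector of ones. Inequalities, absolute values, minima, maxima and inverses of vectors are taken componentwise. For $I\subset\{1,\dots,n\}$, we identify $\Re^I$ with the vectors that vanish outside $I$, and $A_{IK}$ is the submatrix of $A$ with rows $I$ and columns $K$. Positive semidefinite matrices, such as $F'(x)$, need not be symmetric. For such a matrix, $g^TAg=0$ implies $A^Tg=-Ag$; in particular, $\ker A=\ker A^T$.

## 2 A Regularized Newton-Type Method

We describe the method for $L=\lambda=1\le\kappa$. It is applied to

$$F_\nu(x)=F(x)+\nu x,\qquad 0\le\nu\le1.$$

The case of interest is $\nu=0$; positive values are used in Prop. 3. For $x\ge0$ and $\omega>0$, let $T_\omega(x)$ be the unique solution of the strongly monotone LCP with mapping

$$z\mapsto F_\nu(x)+F_\nu'(x)(z-x)+\omega(z-x). \tag{4}$$

Let $q$ be a large absolute constant, fixed in Sec. 4, and define

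$$\gamma_0=qn\kappa,\qquad\gamma_{j+1}=\gamma_j^{1+1/q},\qquad\Delta_j=\gamma_j^{-q}. \tag{5}$$

Thus $\Delta_{j+1}=\Delta_j/\gamma_j$. We call $j$ the *level*; $\Delta_j$ is the step length allowed at that level.

**Algorithm 1** *Take $x^0\ge0$, $\omega^0=\gamma_0^8$ and $j^0=0$. At iteration $t=0,1,\dots$, write $(x,\omega,j)=(x^t,\omega^t,j^t)$ and test whether*

$$\|T_{\omega/\gamma_j^8}(x)-x\|\le\Delta_j. \tag{6}$$

*If so, the iteration is a success, and $(\omega^{t+1},j^{t+1})=(\omega/\gamma_j^8,\ j+1)$. If not, it is a failure: halt if $j=0$, and otherwise set $(\omega^{t+1},j^{t+1})=(\omega\gamma_j^2,\ j-1)$. Then let $x^{t+1}=T_{\omega^{t+1}}(x)$.*

**Note 1.** For general $L$ and $\lambda$, replace $F$ by $x\mapsto(\lambda/L^2)F(Lx/\lambda)$. Both Lipschitz constants become 1, and $\kappa$ in (3) becomes $\kappa L$. Upper bounds on the three constants suffice.

**Note 2.** An iteration uses one evaluation of $(F,F')$ and at most two LCPs. No estimate of $\delta$ or of an active set is needed.

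**Note 3.** The subproblem (4) is the regularized form of the Newton step of Josephy [10], as used for example in [11]. There, $\omega$ is a power of the current residual. Here it is governed by step lengths alone, and the residual is allowed to rise temporarily.

## 3 Error bound analysis under constant rank

This section shows that (3) characterizes the stable error bound. We need three lemmas. The first controls the Jacobian along a segment in a face. It rests on the flatness of level sets, which is classical for gradient mappings of constant rank [6].

**Lemma 1** *Assume (3). Let $x,x+h\in\Omega_I$ with $\kappa\lambda\|h\|\le1/10$, and let $k\in\Re^I$. Put*

$$A_t=F'(x+th)_{II},\qquad a=\|F_I(x+h)-F_I(x)\|,\qquad\beta=a\|k\|+\|h\|\|A_0^Tk\|.$$

*Then, for $0\le t\le1$,*

$$a/2\le\|A_th\|\le2a,\qquad\|(A_t-A_0)h\|\le4\kappa\lambda\|h\|a, \tag{7}$$

$$\|(A_t-A_0)^Tk\|\le3\kappa\lambda\beta,\qquad|k^T(A_t-A_0)h|\le12\kappa^2\lambda a\beta. \tag{8}$$

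**Proof.** By continuity we may assume that the segment lies in $V=\{z\in\Omega_I:z_I>0\}$, an open convex subset of $\Re^I$. On $V$, the mapping $f=F_I$ is monotone and its Jacobian has constant rank.

Fix $z\in V$. The level set $\Lambda=\{w\in V:f(w)=f(z)\}$ is convex, because by Minty's argument it consists of the $w\in V$ with $(f(v)-f(z))^T(v-w)\ge0$ for all $v\in V$. By the rank theorem, $\Lambda$ is also a $C^1$ manifold with tangent space $\ker f'(w)$ at $w$. Hence $\Lambda$ is open in its affine hull $z+\ker f'(z)$, and $\ker f'$ is constant on $\Lambda$.

The function $A_t$ is Lipschitz continuous. Take a $t$ at which it has a derivative $\dot A$. Write $z=x+th$ and $A=A_t$, and let $\Pi$ be the orthogonal projector onto $\ker A=\ker A^T$. By (3),

$$\|v-\Pi v\|\le\kappa\min\{\|Av\|,\|A^Tv\|\}\qquad\forall v\in\Re^I. \tag{9}$$

For small $\tau$ we have $z+\tau\Pi h\in\Lambda$, so $f'(z+\tau\Pi h)$ is annihilated by $\Pi$ on both sides. This matrix is within $\lambda|\tau|\|h-\Pi h\|$ of $A_{t+\tau}$. Also, $\Pi A_{t+\tau}\Pi=(\Pi A_{t+\tau})A_{t+\tau}^\dagger(A_{t+\tau}\Pi)=O(\tau^2)$. Therefore

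$$\|\dot A\|\le\lambda\|h\|,\qquad\|\dot A\Pi\|,\ \|\Pi\dot A\|\le\kappa\lambda\|Ah\|,\qquad\Pi\dot A\Pi=0.$$

Splitting $h$ and $k$ by $\Pi$ and using (9), we obtain

$$\begin{aligned}
\|\dot Ah\|&\le2\kappa\lambda\|h\|\|Ah\|,\\
\|\dot A^Tk\|&\le\kappa\lambda\big(\|k\|\|Ah\|+\|h\|\|A^Tk\|\big),\\
|k^T\dot Ah|&\le\kappa^2\lambda\|Ah\|\big(\|k\|\|Ah\|+2\|h\|\|A^Tk\|\big).
\end{aligned}$$

The first inequality and Gronwall's lemma give $\|A_th-A_0h\|\le(\exp(1/5)-1)\|A_0h\|\le\|A_0h\|/4$. Since $a=\|\int_0^1A_th\,dt\|$, the first part of (7) follows. Integrating the first inequality then gives the second part.

By the second inequality, $m=\max_t\|(A_t-A_0)^Tk\|$ satisfies $m\le2\kappa\lambda\beta+m/10$. So $m\le3\kappa\lambda\beta$ and $\|h\|\|A_t^Tk\|\le2\beta$. Integrating the third inequality completes (8). ∎

The next lemma extends (3) to certain rectangular submatrices.

**Lemma 2** *Assume (3). If $K\subset I$ and $x\in\Omega_K$, then $\|(F'(x)_{IK})^\dagger\|\le\kappa$.*

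**Proof.** Let $A=F'(x)$. Starting from $J=K$, we enlarge $J$ within $I$ while keeping $\ker A_{JJ}\subset\Re^K$. Suppose some $g\in\ker A_{JJ}$ has $(Ag)_j\ne0$ with $j\in I$, and let $J'=J\cup\{j\}$. Since $g^TAg=0$, every $v\in\ker A_{J'J'}$ satisfies

$$0=g^TAv=-(Ag)^Tv=-(Ag)_jv_j.$$

Thus $v_j=0$ and $v\in\ker A_{JJ}$, so we may replace $J$ by $J'$. When no such $g$ remains, $\ker A_{JJ}\subset\ker A_{IK}$. As $x\in\Omega_J$, every $h\in\Re^K$ then satisfies

$$\mathrm{dist}(h,\ker A_{IK})\le\mathrm{dist}(h,\ker A_{JJ})\le\kappa\|A_{JJ}h\|\le\kappa\|A_{IK}h\|.\qquad∎$$

The third lemma is an error bound with an explicit radius, valid for points whose pattern of zeros is compatible with that of a solution. Its multiplier argument is of the kind used for the bound of Hoffman [7].

**Lemma 3** *Assume (3). Let $\zeta\in X^*(F)$, and let $p,y\ge0$ satisfy $(p+\zeta)^T(y+F(\zeta))=0$. Suppose $\kappa\lambda\|p-\zeta\|\le1$ and $U$ contains the closed ball of radius $2\|p-\zeta\|$ about $\zeta$. Then*

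$$\mathrm{dist}(p,X^*(F))\le2\kappa\|F(p)-y\|.$$

**Proof.** Let $I_0$ be the support of $p+\zeta$. The closed set

$$Z=\{z\in\Re^{I_0}:z\ge0,\ F(z)\ge0,\ F_{I_0}(z)=0\}$$

contains $\zeta$ and lies in $X^*(F)$. Let $\bar x$ be a point of $Z$ nearest to $p$; then $\bar x\in\Omega$. Put $h=p-\bar x$, $\bar y=F(\bar x)$ and $A=F'(\bar x)$. Let $\mathcal C$ be the cone of all $g\in\Re^{I_0}$ with

$$(Ag)_{I_0}=0,\qquad g_i\ge0\ \text{ if }\bar x_i=0,\qquad(Ag)_i\ge0\ \text{ if }\bar y_i=0.$$

Given $g\in\mathcal C$, the set $J=\{i:\bar y_i=(Ag)_i=0\}$ contains $I_0$, and $A_{JJ}g=0$. For small $t>0$, (7) on $\Omega_J$ gives $F_J(\bar x+tg)=0$, while the other components of $F(\bar x+tg)$ are positive. So $\bar x+tg\in Z$, and hence $h^Tg\le0$.

By the Farkas lemma, $h=(A^Tu)_{I_0}-\alpha$ for some $u\in\Re^n$ and $\alpha\in\Re^{I_0}$ with

$$\alpha\ge0,\qquad\alpha^T\bar x=0,\qquad u_i\le0\ \text{ if }i\notin I_0,\qquad u_i=0\ \text{ if }\bar y_i>0.$$

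Choose such a pair with $\|u\|$ least. Let $K=\{i\in I_0:\alpha_i=0\}$, and let $I$ be the union of $I_0$ and the support of $u$. Adding to $u$ a small vector in $\ker(A_{IK})^T$, and adjusting $\alpha$, preserves all these conditions. So $u$ is the least-norm solution of $(A_{IK})^Tu=h_K$. Since $\bar x\in\Omega_K$, Lemma 2 gives $\|u\|\le\kappa\|h\|$.

Finally, $\alpha^Th\ge0$, $u^T\bar y=0$, and $u^Ty\le0$ because $y_{I_0}=0$. Hence

$$\|h\|^2\le u^TAh\le u^T(\bar y+Ah-y)\le\kappa\|h\|\big(\|F(p)-y\|+\lambda\|h\|^2/2\big).$$

The claim follows from $\kappa\lambda\|h\|\le1$. ∎

Condition (3) is unchanged when a constant is added to $F$, so the lemmas apply to every $F+b$. This leads to our first main result.

**Proposition 1** *Consider the statement E($\kappa$): for every $b\in\Re^n$, the bound (2) holds for $F+b$, with constant $\kappa$, at every point of $X^*(F+b)\cap\Omega$. Then E($\kappa$) implies (3), and (3) implies E($1+2\kappa(1+L)$).*

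**Proof.** Assume E($\kappa$). Let $x\in\Omega$ have support exactly $I$, and put $A=F'(x)_{II}$. Choose $b$ so that $F(x)+b$ is zero on $I$ and positive elsewhere. Then $x$ solves CP($F+b$), and every nearby solution $z$ satisfies $z\in\Re^I$ and $F_I(z)=F_I(x)$.

Let $h\in\Re^I$ be orthogonal to $\ker A$. As $t\downarrow0$, the residual at $x+th$ is $t\|Ah\|+o(t)$. If $z_t$ is a solution nearest to $x+th$, then $(z_t-x)/t$ is bounded and has a cluster point $g\in\ker A$. Thus (2) yields $\|h\|\le\|h-g\|\le\kappa\|Ah\|$. So every singular value of $A$ lies in the closed set $\{0\}\cup[1/\kappa,\infty)$. By continuity this remains true on all of $\Omega_I$, which is (3).

Now assume (3), absorb $b$ into $F$, and let $\bar x\in X^*(F)\cap\Omega$. For $x\ge0$, put $v=\min\{x,F(x)\}$, $p=x-v$ and $y=F(x)-v$. Then $p,y\ge0$, $p^Ty=0$, and $(p,y)\to(\bar x,F(\bar x))$ as $x\to\bar x$. For $x$ near $\bar x$ we therefore have $(p+\bar x)^T(y+F(\bar x))=0$ and $\|F(p)-y\|\le(1+L)\|v\|$. Lemma 3 gives

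$$\mathrm{dist}(x,X^*(F))\le\|v\|+2\kappa(1+L)\|v\|.\qquad∎$$

The necessity argument is akin to that of Behling and Iusem [1] for smooth equations. The rank condition is often easy to check, as the following examples show.

- If $F(x)=A^TG(Ax)+Mx+b$, with $G$ smooth and strongly monotone and $M$ positive semidefinite, then $\ker F'(x)_{II}=\{h\in\Re^I:Ah=0,\ M_{II}h=0\}$. This does not depend on $x$.
- Let $F$ be the gradient of $\|Ax-c\|$, where $Ax\neq c$ on $\Re^n_+$. On $\Omega_I$, the rank of $F'(x)_{II}$ is the rank of the columns $I$ of $A$, reduced by one if $c$ is in their span. Here the null spaces in general move with $x$.
- For the Karush-Kuhn-Tucker mapping of a smooth convex program whose objective has a positive definite Hessian, the condition says that every set of constraint gradients, restricted to a face, has constant rank on that face. This is a form of the qualification of Janin [8].

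The perturbations $b$ cannot be omitted from Prop. 1. The gradient of the convex function $(x_1-1)^2(1+x_2)^{-1/2}$ satisfies (2) at each point of its solution set $\{x\ge0:x_1=1\}$. Yet its Jacobian has rank one on that set and rank two off it.

## 4 Uniform superlinear convergence analysis of the Newton-type method

In this section we assume (3) with $L=\lambda=1\le\kappa$. Up to and including Prop. 2, we fix $\nu\in[0,1]$ and a point $x^*\in X^*(F_\nu)$ whose closed unit ball lies in $U$, and we put $y^*=F_\nu(x^*)$.

Let $P_\omega(x)$ be the proximal point, that is, the solution of the complementarity problem for $z\mapsto F_\nu(z)+\omega(z-x)$. For $z\ge0$, let

$$r(z)=\min\{\|F_\nu(z)-y\|:y\ge0,\ z^Ty=0\}.$$

We use standard properties of resolvents of maximal monotone operators [4, 17]. The mappings $P_\omega$ and $x\mapsto x-P_\omega(x)$ are nonexpansive, and $\|P_\omega(z)-z\|\le r(z)/\omega$. Hence

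$$\|P_\omega(x)-x^*\|\le\|x-x^*\|,\qquad\|P_\omega(x)-x\|\le\|x-z\|+r(z)/\omega\quad\forall z\ge0. \tag{10}$$

Also, $r(P_\omega(x))\le\omega\|P_\omega(x)-x\|$. Both $\|P_\omega(x)-x\|$ and $\|T_\omega(x)-x\|$ are continuous and nonincreasing in $\omega$.

Our first aim is to show that $T_\omega$ tracks $P_\omega$ however small $\omega$ becomes. To a triple $(x,\omega,\theta)$ with $\theta>0$ we attach $\mu=(\omega+\nu)\theta^2$ and the point $\xi>0$ that solves

$$F_\nu(\xi)+\omega(\xi-x)=\mu\xi^{-1}. \tag{11}$$

It exists and is unique, since adding the subdifferential of the logarithmic barrier preserves maximal and strong monotonicity. Comparing (11) with the complementarity conditions for $P_\omega(x)$ gives $(\omega+\nu)\|\xi-P_\omega(x)\|^2\le n\mu$, that is,

$$\|\xi-P_\omega(x)\|\le\sqrt n\,\theta. \tag{12}$$

Define

$$d=\min\{\xi,\theta e\},\qquad s=\max\{\mu d^{-1},\sqrt\mu\,e\},\qquad\|v\|_s=\max_i|v_i|/s_i.$$

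We say that $z\ge0$ is *$B$-close to $(x,\omega,\theta)$* if $|z-\xi|\le Bd$ and $\|F(z)-F(\xi)\|_s\le B$.

In Lemmas 4 and 5 we assume $B\ge8n\kappa$, and $a\lesssim a'$ means $a\le B^ca'$ for an absolute constant $c$. We write

$$\mathcal R(z)=F(z)-F(x)-F'(x)(z-x).$$

Part (b) of the next lemma is the key estimate. Taylor's theorem alone would give $\theta^3$ in place of $\theta\mu=(\omega+\nu)\theta^3$.

**Lemma 4** *There is an absolute constant $c_0$ with the following property. Let $B^{c_0}\theta\le1$, $x\ge0$, $\|x-x^*\|\le1/2$ and $\|x-\xi\|\le B\theta$. Assume that $\mu\ge\theta^2$ or that $x$ is $B$-close to $(x,\omega,\theta)$.*

*(a) If $z\ge0$ and $|z-\xi|\le Bd$, then $\|\mathcal R(z)\|_s\lesssim\theta(1+\|F(z)-F(x)\|_s)$.*

*(b) If $|k|\le d$ and $|F'(x)^Tk|\le2\mu d^{-1}$, then $|k^T\mathcal R(\xi)|\lesssim\theta\mu$.*

**Proof.** Take $z=\xi$ in (b), and put $h=z-x$. Then $\|h\|,\|k\|\lesssim\theta$. All points used below are at distance $\lesssim\theta$ from $x$. For $c_0$ large they lie in $\Omega$, and the segments between them are short enough for Lemma 1.

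If $\mu\ge\theta^2$, both claims follow from $\|\mathcal R(z)\|\le\|h\|^2/2$. So let $\mu<\theta^2$, and put $K=\{i:d_i\ge\sqrt\mu\}$. Split each vector as $v=v'+v''$, with $v'\in\Re^K$ and $v''_K=0$. For $i\in K$ we have $s_i=\sqrt\mu$. For $i\notin K$ we have $d_i=\xi_i$, and so

$$d_is_i=\mu,\qquad x_i,\ z_i,\ |k_i|\lesssim d_i<\sqrt\mu. \tag{13}$$

Let $M_t=F'(x'+th')$. Expanding $F(z)$ about $z'$ and $F(x)$ about $x'$ gives

$$\mathcal R(z)=\int_0^1(M_t-M_0)h'\,dt+(M_1-M_0)z''+(M_0-F'(x))h+w,\qquad\|w\|\lesssim\mu. \tag{14}$$

For each $i$, let $I(i)=\{l:s_l\le s_i\}$. This set contains $K$ and $i$, so the segment from $x'$ to $z'$ lies in $\Omega_{I(i)}$.

(a) Put $\sigma=1+\|F(z)-F(x)\|_s$. By (13), $|F(z')-F(x')|\lesssim\sigma s$. So Lemma 1 applies on $\Omega_{I(i)}$ with $a\lesssim\sigma s_i$. Taking the $i$th component in (7), for each $i$, gives

$$|M_0h'|\lesssim\sigma s,\qquad|(M_t-M_0)h'|\lesssim\theta\sigma s. \tag{15}$$

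The last three terms of (14) have norm $\lesssim\theta\sqrt\mu$, and (a) follows.

(b) Now $\sigma\lesssim1$. By (13) and the hypothesis on $k$, we have $|M_0^Tk'|\lesssim s$. So Lemma 1 applies to $k'$ on $\Omega_{I(i)}$ with $\beta\lesssim\theta s_i$. The first part of (8), used for each $I(i)$, and the second part, used for $K$, give

$$|(M_t-M_0)^Tk'|\lesssim\theta s,\qquad|k'^T(M_t-M_0)h'|\lesssim\theta\mu. \tag{16}$$

By (13), (15) and (16), both $|k''^T(M_t-M_0)h'|$ and $|k'^T(M_1-M_0)z''|$ are $\lesssim\theta\sum_{i\notin K}d_is_i\lesssim\theta\mu$. The same bound holds for $|k''^T(M_1-M_0)z''|$ and $|k^Tw|$ by norm estimates. Only the third term of (14) remains. Since $\|F'(x)-M_0\|\lesssim\sqrt\mu$, it suffices by (13) to show that

$$|k'^T(F'(x)-F'(x'))h'|\lesssim\theta\mu. \tag{17}$$

Pass from $x'$ to $x$ by restoring the coordinates $i\notin K$ one at a time, in order of increasing $s_i$. Restoring coordinate $i$ moves between two points of $\Omega_{I(i)}$. Let $A$ and $A+E$ be the principal submatrices of $F'$ with indices $I(i)$ at these points. Then $\|E\|\lesssim d_i$ and $\|Ah'\|,\|A^Tk'\|\lesssim s_i$.

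If $\Pi$ is the orthogonal projector onto $\ker A$, then

$$\Pi E\Pi=\Pi(A+E)(A+E)^\dagger(A+E)\Pi=\Pi E(A+E)^\dagger E\Pi.$$

Using (3) and (9), we get

$$|k'^TEh'|\le\kappa\|E\|^2\|k'\|\|h'\|+\kappa\|E\|\big(\|k'\|\|Ah'\|+\|h'\|\|A^Tk'\|\big)\lesssim\theta\mu.$$

Summing over $i$ proves (17). ∎

The next lemma shows that closeness passes from one Newton step to the next with no growth in the constant.

**Lemma 5** *There is an absolute constant $c_1$ with the following property. Let $B^{c_1}\theta\le1$, $x\ge0$, $\|x-x^*\|\le1/2$ and $\|P_\omega(x)-x\|\le B\theta$. Assume that $\omega\ge1$, or that $x$ is $8n$-close to a triple $(\bar x,\bar\omega,\bar\theta)$ with*

$$\|x-\bar x\|\le B\theta,\qquad\bar\omega/\omega,\ \bar\theta/\theta\in[1/B,B].$$

*Then $T_\omega(x)$ is $8n$-close to $(x,\omega,\theta)$, and $\|T_\omega(x)-P_\omega(x)\|\le3\sqrt n\,\theta$.*

**Proof.** By (12), $\|\xi-x\|\lesssim\theta$. If $\omega\ge1$, then $\mu\ge\theta^2$ and $\|F(x)-F(\xi)\|_s\lesssim1$.

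In the other case, mark with bars the quantities attached to $(\bar x,\bar\omega,\bar\theta)$. The points $x,\bar x,\xi,\bar\xi$ are at mutual distances $\lesssim\theta$, and $\mu\lesssim\bar\mu\lesssim\mu$. Monotonicity of $F_\nu$ and (11) give

$$\sum_i\Big(\mu\frac{\bar\xi_i}{\xi_i}+\bar\mu\frac{\xi_i}{\bar\xi_i}\Big)\le n(\mu+\bar\mu)+\|\xi-\bar\xi\|\big(\omega\|\xi-x\|+\bar\omega\|\bar\xi-\bar x\|\big)\lesssim\mu.$$

Hence $\xi\lesssim\bar\xi\lesssim\xi$, and so $\bar d\lesssim d$, $\bar s\lesssim s$ and $|\xi-\bar\xi|\lesssim d$. Subtracting the two equations (11) gives

$$|F(\xi)-F(\bar\xi)|\lesssim\mu\xi^{-1}+(\mu/\theta)e\lesssim s.$$

Thus $x$ is $B^c$-close to $(x,\omega,\theta)$ for an absolute constant $c$.

In both cases $\|F(x)-F(\xi)\|_s\lesssim1$ and, for $c_1$ large, Lemma 4 applies with a fixed power of $B$ in place of $B$. Put $M=F'(x)$ and $D=\mathrm{diag}(d)$, and let $u$ solve

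$$(M+\mu D^{-2})u=\mathcal R(\xi).$$

Given a unit vector $v$, let $k$ solve $(M^T+\mu D^{-2})k=\mu D^{-1}v$. Multiplying by $k^T$ shows that $\|D^{-1}k\|\le1$, and then $\|DM^Tk\|\le2\mu$. By Lemma 4(b),

$$\mu|v^TD^{-1}u|=|k^T\mathcal R(\xi)|\lesssim\theta\mu.$$

Thus $\|D^{-1}u\|\le1/2$ for $c_1$ large.

At $\tilde x=\xi+u$, the affine mapping (4) takes the value

$$\tilde y=\mu\xi^{-1}-\mu(D^{-2}u-\theta^{-2}u).$$

Since each $d_i$ equals $\xi_i$ or $\theta$, we have $|\tilde x-\xi|\le\xi/2$ and $|\tilde y-\mu\xi^{-1}|\le\mu\xi^{-1}/2$. Let $z=T_\omega(x)$, and let $y$ be the value of (4) at $z$. Strong monotonicity of (4) and $z^Ty=0$ give

$$(\omega+\nu)\|z-\tilde x\|^2+\tilde y^Tz+\tilde x^Ty\le\tilde x^T\tilde y\le9n\mu/4.$$

It follows that

$$\|z-\xi\|\le2\sqrt n\,\theta,\qquad0\le z\le5n\xi,\qquad0\le y\le5n\mu\xi^{-1}.$$

So $|z-\xi|\le5nd$, and (12) gives the bound on $\|z-P_\omega(x)\|$. Finally,

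$$F(z)-F(\xi)=y-\mu\xi^{-1}-(\omega+\nu)(z-\xi)+\mathcal R(z),$$

whence $\|F(z)-F(\xi)\|_s\le7n+\|\mathcal R(z)\|_s$. Lemma 4(a) now gives $\|\mathcal R(z)\|_s\lesssim\theta(1+\|\mathcal R(z)\|_s)$. For $c_1$ large, this forces $\|\mathcal R(z)\|_s\le1$. ∎

The last lemma says that, away from $n+1$ critical scales, every approximate solution has a much better one nearby.

**Lemma 6** *Let $0<\omega\le\tau$. Let $p\ge0$ satisfy $r(p)\le\omega$ and $\|p-x^*\|+2\sqrt n\,\tau\le1/(3\kappa)$. Suppose that none of the numbers $\nu,\ x_1^*+y_1^*,\dots,x_n^*+y_n^*$ lies in $[\omega\tau,\omega/\tau]$. Then there is an $\hat x\ge0$ with*

$$\|\hat x-p\|\le13\kappa\sqrt n\,\tau,\qquad r(\hat x)\le3\sqrt n\,\omega\tau.$$

**Proof.** Let $y$ attain the minimum in $r(p)$. Monotonicity gives

$$\nu\|p-x^*\|^2+p^Ty^*+y^Tx^*\le\omega\|p-x^*\|\le\omega. \tag{18}$$

If $\nu>\omega/\tau$, then $\|p-x^*\|\le\tau$, and we take $\hat x=x^*$. So assume $\nu<\omega\tau$.

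Obtain $(\zeta,w)$ from $(x^*,y^*)$ by setting to zero all components below $\omega\tau$. The remaining components exceed $\omega/\tau$. With $b=w-F(\zeta)$, we have

$$\zeta\in X^*(F+b),\qquad\|b-\nu x^*\|\le2\sqrt n\,\omega\tau.$$

By (18), $w_i>0$ implies $p_i\le\tau$, and $\zeta_i>0$ implies $y_i\le\tau$. Setting these components of $(p,y)$ to zero gives $(\tilde p,\tilde y)$ with

$$(\tilde p+\zeta)^T(\tilde y+w)=0,\qquad\|F(\tilde p)+b-\tilde y\|\le6\sqrt n\,\tau.$$

Both $\|\tilde p-\zeta\|$ and $\|\zeta-x^*\|$ are at most $1/(3\kappa)$, so Lemma 3 applies to $F+b$. A point $\hat x\in X^*(F+b)$ nearest to $\tilde p$ therefore satisfies $\|\hat x-\tilde p\|\le12\kappa\sqrt n\,\tau$ and $\|\hat x-x^*\|\le1$. The first claim follows, and $r(\hat x)\le\|\nu\hat x-b\|\le3\sqrt n\,\omega\tau$. ∎

We now fix an integer $q\ge\max\{500,8c_1\}$ in (5). Lemmas 5 and 6 give the main result of the paper.

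**Proposition 2** *Assume (3) with $L=\lambda=1\le\kappa$, and let $0\le\nu\le1$. Suppose $U$ contains the closed unit ball about some $x^*\in X^*(F_\nu)$, and*

$$\|x^0-x^*\|\le\Delta_0/4=(qn\kappa)^{-q}/4.$$

*Then Algorithm 1 never halts, and $\{x^t\}$ converges to a point of $X^*(F_\nu)$ with R-order at least $1+1/q$. For every $\epsilon\in(0,1)$, at most $C_1n\log\log(4/\epsilon)$ iterates satisfy $\mathrm{res}(F_\nu,x^t)>\epsilon$, where $C_1$ is an absolute constant.*

**Proof.** Put $\theta_j=\Delta_j/\gamma_j^2$. When discussing iteration $t$, we write $x,\omega,j$ for $x^t,\omega^t,j^t$, and $\gamma,\Delta,\theta$ for $\gamma_j,\Delta_j,\theta_j$. We show by induction that $\|x^t-x^*\|\le\Delta_0/2$, that iteration $t$ does not halt, and that

$$\begin{gathered}
\|x^{t+1}-x\|\le\Delta,\qquad\|x^{t+1}-P_{\omega^{t+1}}(x)\|\le3\sqrt n\,\theta,\\
x^{t+1}\text{ is }8n\text{-close to }(x,\omega^{t+1},\theta).
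\end{gathered} \tag{19}$$

Lemma 5 is always used with $B=\gamma^8$, which is allowed since $\theta=\gamma^{-q-2}$.

*Step 1: Newton steps track proximal steps.* At $t=0$ the trial parameter is 1, and $\|P_1(x)-x\|\le\Delta_0/4$ by (10). Lemma 5 shows that the iteration succeeds and satisfies (19).

Let $t\ge1$, and assume $\|x-x^*\|\le\Delta_0/2$ and the claims for all earlier iterations. Put $p=P_\omega(x^{t-1})$. The previous level was $j\pm1$, so (5) and (19) give

$$\|x-x^{t-1}\|\le\gamma\Delta,\qquad\|x-p\|\le3\sqrt n\,\Delta/\gamma_0\le\Delta/8,\qquad r(p)\le2\gamma\Delta\omega. \tag{20}$$

Also, $\theta_{j\pm1}$ is within a factor $\gamma^2$ of $\theta$. Hence Lemma 5 applies to $(x,\omega',\theta)$ for every $\omega'\in[\omega/\gamma^8,\omega\gamma^2]$ such that

$$\phi(\omega'):=\|P_{\omega'}(x)-x\|\le2\Delta.$$

For these $\omega'$ it gives $\|T_{\omega'}(x)-P_{\omega'}(x)\|\le\Delta/8$. By (10) and (20), $\phi(\omega\gamma^2)\le\Delta/8+2\Delta/\gamma\le\Delta/2$.

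Suppose (6) holds. If $\phi(\omega/\gamma^8)>2\Delta$, then $\phi(\omega')=2\Delta$ for some $\omega'$ in the above interval, and so $\|T_{\omega'}(x)-x\|>\Delta$. This contradicts (6), since the step length is nonincreasing in the parameter. Thus Lemma 5 applies at $\omega/\gamma^8$, and (19) holds.

Suppose (6) fails. Then Lemma 5 implies

$$\phi(\omega/\gamma^8)>\Delta/2. \tag{21}$$

As $\phi\le\|x-x^*\|\le\Delta_0/2$, we must have $j\ge1$. So the algorithm does not halt, and Lemma 5 at $\omega\gamma^2$ gives (19).

*Step 2: Each level is visited $O(n)$ times.* Consider the iterations up to $t$. A move from level $i$ to $i+1$ multiplies $\omega$ by $\gamma_i^{-8}$, and a move back multiplies it by $\gamma_{i+1}^2\le\gamma_i^4$. Pairing opposite moves shows that, at any level $j\ge1$,

$$\omega\le\omega^0\prod_{i<j}\gamma_i^{-8}=(\Delta_j/\Delta_1)^8\le1. \tag{22}$$

It also shows that, between two failures at level $j$, the parameter $\omega$ falls by a factor of at least $\gamma_{j-1}^4\ge\gamma_j^2$.

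We claim that at every failure

$$\sigma\Delta^2\le\omega\le\sigma/\Delta^2\quad\text{for some }\sigma\in\{1,\ \nu,\ x_1^*+y_1^*,\dots,x_n^*+y_n^*\}. \tag{23}$$

Otherwise $\omega<\Delta^2$ by (22). Since $r(p)\le\omega$ by (20) and $\|p-x^*\|\le\Delta_0/2$ by (10), Lemma 6 applies with $\tau=\Delta^2$. Using its point $\hat x$ in (10) gives

$$\phi(\omega/\gamma^8)\le\Delta/8+13\kappa\sqrt n\,\Delta^2+3\sqrt n\,\gamma^8\Delta^2\le\Delta/2,$$

contrary to (21).

For $\sigma>0$, the endpoints of the interval in (23) have ratio $\gamma^{4q}$. So each level has at most $(2q+1)(n+2)\le9qn$ failures. The successes at level $j$ exceed the failures at level $j+1$ by at most one. Thus at most $19qn$ iterations take place at any one level.

*Step 3: Conclusion.* By (10) and (19),

$$\|x^{t+1}-x^*\|\le\frac{\Delta_0}4+19qn\sum_{i\ge0}3\sqrt n\,\theta_i\le\frac{\Delta_0}4+\frac{114\,\Delta_0}q\le\frac{\Delta_0}2.$$

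This completes the induction, so Step 2 holds for the whole run.

The function $\mathrm{res}(F_\nu,\cdot)$ is at most $r$ and has Lipschitz constant 3 on $\Omega$. At level $j\ge1$, (20) and (22) therefore give

$$\mathrm{res}(F_\nu,x)\le3\gamma\Delta\le1/\gamma_j\le2^{-2^{j/q}}.$$

This is below $\epsilon$ once $j\ge q\log\log(4/\epsilon)$, which proves the count with $C_1=38q^2$.

The steps are summable by (19), so $\{x^t\}$ converges to a solution $x^\infty$. Moreover $j^t\to\infty$, so $\omega/\Delta^2\to0$ by (22), and (23) allows only finitely many failures. After the last one, $j^{t+1}=j^t+1$ and $\|x^t-x^\infty\|\le2\Delta_{j^t}$. Since $\Delta_{j+1}=\Delta_j^{1+1/q}$, the R-order follows. ∎

Because Prop. 2 is uniform in $\nu$, continuation in $\nu$ removes the need for a good starting point.

**Proposition 3** *Assume (3) with $L=\lambda=1\le\kappa$. Suppose we are given an $R\ge1$ such that CP($F$) has a solution of norm at most $R$, and $U$ contains the closed ball of radius $2R$ about the origin. Then, for each $\epsilon\in(0,1)$, an $x\ge0$ with $\mathrm{res}(F,x)\le\epsilon$ can be found using at most*

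$$(2n\kappa)^{C_2}R^2\big(\log(2R)+\log\log(4/\epsilon)\big)^2$$

*evaluations of $(F,F')$ and strongly monotone LCPs, where $C_2$ is an absolute constant.*

**Proof.** For $\nu>0$ let $x(\nu)$ solve CP($F_\nu$), and let $x(0)$ be a solution of CP($F$) of norm at most $R$. For $0\le\nu'<\nu$ and $h=x(\nu')-x(\nu)$, monotonicity gives $(\nu x(\nu)-\nu'x(\nu'))^Th\ge0$. Hence $x(\nu)^Th\ge0$ and $\nu\|h\|^2\le(\nu-\nu')x(\nu')^Th$. It follows that $\|x(\nu)\|\le R$ for all $\nu$, and

$$\|h\|^2\le\|x(\nu')\|^2-\|x(\nu)\|^2,\qquad\|h\|\le(1-\nu'/\nu)R. \tag{24}$$

Put $\rho=\Delta_0/4$ and $\nu_k=(1-\rho/(4R))^k$, and let $m$ be the first index with $\nu_m\le\epsilon/(2R)$. Then $\nu_m\ge\epsilon/(4R)$ and $m=O((R/\rho)\log(2R/\epsilon))$. By (24), consecutive points $x(\nu_k)$ are at most $\rho/4$ apart.

Let $\epsilon'=\epsilon\rho/(48R)$. Call $x\ge0$ *certified for $k$* if $\|x\|\le2R$ and $\mathrm{res}(F_{\nu_k},x)\le\epsilon'$. For $k\le m$, the error bound for strongly monotone problems [4] then gives

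$$\|x-x(\nu_k)\|\le3\epsilon'/\nu_k\le\rho/4.$$

A point certified for $m$ has $\mathrm{res}(F,x)\le\epsilon'+\nu_m(R+\rho/4)\le\epsilon$.

To begin, iterate $x\leftarrow\max\{0,\ x-(F(x)+x)/4\}$ from the origin. Each step multiplies the distance to $x(1)$ by at most $\sqrt3/2$, so the iterates stay in $\Omega$. After $O(\log(R/\rho))$ steps we have a point within $\rho/4$ of $x(\nu_0)$.

Now suppose we hold a point $x$ within $\rho/4$ of $x(\nu_k)$, with $k<m$. Say that $l\in(k,m]$ *passes* if Algorithm 1, started at $x$ with $\nu=\nu_l$, has a point certified for $l$ among its first $\lfloor C_1n\log\log(4/\epsilon')\rfloor+1$ iterates. By Prop. 2, $l$ passes whenever $\|x(\nu_l)-x\|\le\rho$. In particular, $k+1$ passes.

If $m$ passes, we are done. Otherwise, bisection finds in $O(\log m)$ trials an $l$ that passes while $l+1$ does not. Then $\|x(\nu_{l+1})-x\|>\rho$, and so $\|x(\nu_l)-x(\nu_k)\|>\rho/2$. We continue from $l$ and its certified point.

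By (24), each such round increases $\|x(\nu_k)\|^2$ by more than $\rho^2/4$. There are thus at most $4R^2/\rho^2+1$ rounds, each costing $O(n\log m\cdot\log\log(4/\epsilon'))$ evaluations and LCPs. Substituting the values of $\rho$, $m$ and $\epsilon'$ gives the stated bound. ∎

We remark that small positive components of $(x^*,y^*)$ determine *when* the failures of Algorithm 1 occur, through (23), but do not enter the bound on their number. This is why no strict complementarity margin appears in Props. 2 and 3.

## 5 Conclusion and Extensions

For smooth monotone complementarity problems, an error bound that survives all constant perturbations amounts to a constant rank condition on the faces of the orthant. Together with the dimension and the Lipschitz constants, its constant controls both the radius of convergence and the iteration count of a Newton-type method.

The exponent $q$ produced by our proof is large, and we have not tried to reduce it. We do not know whether the radius in Prop. 2 can be made independent of $n$, or whether the square in Prop. 3 can be removed. Our bounds count LCP subproblems, and a version that counts only linear systems would need a further argument. Monotonicity is used in Lemmas 1, 2 and 5, and it would be interesting to know which weaker properties can replace it.
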